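# Stationary Consistent Markov Segmentations of the Plane: Straightness and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stationary random images on the plane are considered, with finitely many colors and a discontinuity set of zero area. It is shown that such an image is polygonal if its restriction to every bounded convex domain is Markov, or merely if the view through every sliding rectangular window is a Markov process. No smoothness or rectifiability of the boundaries is assumed. These fields are then classified. They correspond one to one to the color probabilities, edge intensities and node intensities that satisfy four explicit conditions, and each is generated by a particle system of Arak–Surgailis type.

## 1 Introduction

The polygonal random fields (PRFs) of Arak [1] and Arak and Surgailis [2], [3] combine two strong properties. The field in each bounded convex domain is Markov, and the fields in different domains are consistent, i.e., they are restrictions of one random image on the plane. Borkar and Mitter [5] used this combination to obtain an image-valued Markov process by sliding a window across the field. They also introduced generalized fields (GPRFs) with curved boundaries. These are Markov, but Remark 5.2 of [5] points out that the natural way of making them consistent destroys the Markov property. Two questions remain. Can some other construction give a curved field with both properties? What are all the fields that have both? The second question is delicate even among polygonal fields. Large families were constructed in [2], [3], [4], and Schreiber [9] records the characterization of those with a particle representation as a difficult problem, for which [4] offers a conjectural answer.

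Our aim is to answer both questions for stationary fields with finitely many colors whose discontinuity set has zero area. The Markov property forces the boundaries to be straight, so no stationary construction of curved GPRFs can be both consistent and Markov. It also forces all nodes to have the shapes V, T, Y or X. The field is determined by its mean densities of colors, edges and nodes, and we identify exactly which densities occur. A by-product is an axiomatic characterization of Arak's field.

The particle system, and the deduction of consistency from its independence of the time direction, are due to [2], [3]; see also [4], [10]. We extend them to all admissible node intensities, including singular ones. The main new point is the converse, which starts from the Markov property alone. Our parameters have not been translated into those of [4], and we make no claim about the literal form of the conjecture there. Markov line sections of planar mosaics go back to Switzer [11]. We also use a classical change of variables for chords (see [7]) and the link between difference quotients and mean perimeter (see [8]).

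Section 2 introduces the notation and states the main theorem. Straightness is proved in Section 3. Section 4 derives the conditions on the intensities and shows that they determine the field. Section 5 constructs the fields. Section 6 completes the classification and works out the two-color isotropic case.

## 2 Preliminaries

Let $J$ be a finite set of colors. Let $\Omega$ be the space of measurable maps $\omega:\mathbb R^2\to J$, identified when equal a.e., with the topology of local convergence in measure. For $S$ open, $\mathcal B_S$ is the completed $\sigma$-field generated by $\omega|_S$. We write $e\times f=e_1f_2-e_2f_1$, $u^\perp$ for $u$ rotated by $+\pi/2$, and $\|\cdot\|$ for the total variation norm.

Let $O_c$ be the largest open set on which $\omega=c$ a.e., and let $\Gamma=\mathbb R^2\setminus\bigcup_cO_c$ be the discontinuity set. A *segmentation field* is a translation invariant probability measure $P$ on $\Omega$ under which $\Gamma$ has zero area a.s. A fixed point $x$ is then a.s. outside $\Gamma$, so $\omega(x)$ is well defined. Put $p_c=P(\omega(0)=c)$, discard the colors with $p_c=0$, and put $p_*=\min_cp_c$.

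Call $P$ *consistently Markov* if $\mathcal B_S$ and $\mathcal B_V$ are conditionally independent given $\mathcal B_{S\cap V}$ whenever $S,V$ are open and $S\cup V$ is bounded and convex. Thus its restrictions to convex domains form a consistent Markov family in the sense of [2], [5].

Call $P$ *window Markov* if this is required only for

$$S=(t_1,t_3)\times(y_1,y_2),\qquad V=(t_2,t_4)\times(y_1,y_2),\qquad t_1<t_2<t_3<t_4,$$

in every orthonormal coordinate system. Letting $t_1\to-\infty$ and $t_4\to\infty$, this says that the process $\xi_t=\omega(\cdot+tu)|_T$ of [5, Section 4] is Markov for every rectangle $T$ and every direction $u$ of a side of $T$.

An image is *polygonal* if $\Gamma$ is a locally finite union of line segments. A *node* is then a point of $\Gamma$ near which the image is not a pair of half-planes. The nodes cut $\Gamma$ into *edges*.

An *arm* is a triple $\alpha=(e,i,j)$ consisting of a unit vector $e$ and distinct colors, $i$ on its left and $j$ on its right. Its reversal is $\bar\alpha=(-e,j,i)$. An edge carries two mutually reversed arms. The *star* $\tau$ of a node is the set of arms pointing out of it, or equivalently the colored cone that agrees with the image near the node. A *corner* of $\tau$ is a pair of arms $(\alpha,\beta)$ bounding a sector of angle less than $\pi$, which runs counterclockwise from $\alpha$ to $\beta$.

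The *edge intensity* $\rho$ and *node intensity* $\nu$ of a polygonal segmentation field are defined by

$$E\int_\Gamma\sum_{\alpha\text{ at }x}g(x,\alpha)\,ds=\iint g\,dx\,\rho(d\alpha),\qquad E\sum_{\text{nodes }x}g(x,\tau_x)=\iint g\,dx\,\nu(d\tau).$$

Write $\rho_c(de)$ for the direction measure of the arms with left color $c$. Write $\nu_1$ and $\nu_2$ for the measures that count arms and corners under $\nu$.

Now let $p$ be any positive probability vector, $\rho$ any finite reversal invariant measure on arms, and $\nu$ any finite measure on stars. The triple $(p,\rho,\nu)$ is *admissible* if:

**(A1)** $\int e\,\rho_c(de)=0$ for every $c$.

**(A2)** $\nu$-a.e. star has at most two arms in each open half-plane.

**(A3)** On pairs for which the left color of $\alpha$ and the right color of $\beta$ both equal $c$,
$$\nu_2(d\alpha,d\beta)=p_c^{-1}(e_\alpha\times e_\beta)^+\rho(d\alpha)\rho(d\beta).$$

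**(A4)** $\nu_1$ is reversal invariant.

Condition (A2) leaves four shapes: two arms (V), three arms with a straight angle (T), three arms with all angles below $\pi$ (Y), and two crossing lines (X).

**Theorem 2.1** *For a segmentation field $P$ the following are equivalent:*

*(a) $P$ is window Markov;*

*(b) $P$ is consistently Markov;*

*(c) $P$ is the field $P_{p,\rho,\nu}$ generated by the particle system of Section 5 from an admissible triple.*

*In this case $P$ is a.s. polygonal, and $p,\rho,\nu$ are its color probabilities and intensities. Thus these fields are in bijection with the admissible triples.*

**Remark 2.1** The zero-area hypothesis cannot be replaced by finite perimeter. Take discs on the unit torus with dense centers and distinct, small, summable radii. Repeat them periodically, color a point by the parity of the number of discs containing it, and shift uniformly. The boundaries are curved and have finite length per unit area. Every nonempty open set contains one of the circles, which is identified by its radius and reveals the shift. The Markov property therefore holds trivially.

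## 3 Straightness of the Boundaries

In this section and the next, $P$ is a window Markov segmentation field.

**Theorem 3.1** *$P$ is a.s. polygonal, and $\rho,\nu,\nu_1$ are finite.*

The Markov property along lines will bound the number of nearby pairs of boundary points that are not collinear with their tangents. We then show that only polygonal sets obey this bound.

**Lemma 3.1** *Suppose $\mathcal A,\mathcal A'$ are conditionally independent given each of the $\sigma$-fields $\mathcal C_n\supset\sigma(X)$. Suppose there are $G_n\in\mathcal C_n$ with $P(G_n)\to1$ on which the traces of $\mathcal C_n$ and $\sigma(X)$ agree. Then $\mathcal A,\mathcal A'$ are conditionally independent given $X$.*

**Proof.** For bounded $f$ we have $E[f|\mathcal C_n]=E[f1_{G_n}|X]/P(G_n|X)$ on $G_n$. Hence $E[f|\mathcal C_n]\to E[f|X]$ in probability. Apply this to $f$, $f'$ and $ff'$, where $f,f'$ are measurable for $\mathcal A,\mathcal A'$. ∎

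For a closed segment $I$, let $\mathcal G_I$ be the intersection of the $\mathcal B_S$ over open $S\supset I$.

**Lemma 3.2** *If $x\in[a,b]$, then $\mathcal G_{[a,x]}$ and $\mathcal G_{[x,b]}$ are conditionally independent given $\omega(x)$. Consequently, if $f,f'\ge0$ are measurable for $\mathcal G_I,\mathcal G_{I'}$, with $I,I'$ disjoint and collinear, then*

$$E[ff']\le p_*^{-1}Ef\,Ef'.\tag{3.1}$$

**Proof.** Cover $[a,b]$ by two thin rectangles that overlap in a square of side $1/n$ centered at $x$. This square is monochrome with probability tending to one, so Lemma 3.1 applies. For $x$ between $I$ and $I'$ we get
$$E[ff']=\sum_cp_c^{-1}E[f;\omega(x)=c]\,E[f';\omega(x)=c],$$
which gives (3.1). ∎

Fix $c$ and a unit vector $u$. By Lemma 3.2, the function $t\mapsto P([0,tu]\subset O_c)/p_c$ is multiplicative. It tends to $1$ as $t\downarrow0$ because $O_c$ is open, so it is an exponential. Hence $P(\omega(0)\ne\omega(tu))=O(t)$. Fatou's lemma, applied to difference quotients in the two coordinate directions, shows that $O_c$ has locally finite perimeter, with finite mean $\lambda$ per unit area.

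We recall the following facts from [6, Chapters 2 and 3]. The reduced boundary $\Sigma$ of a set of locally finite perimeter is covered, up to zero length, by countably many $C^1$ arcs. Let $\mu$ be length on $\Sigma$, let $e(x)$ be the unit tangent with the set on its left, and let $L_x=x+\mathbb Re(x)$. Then:

(i) $e\mu$ is the rotated gradient of the indicator, so $\int e\cdot\nabla\phi\,d\mu=0$ for $\phi\in C_c^1$;

(ii) $\mu(B(x,r))/2r\to1$ for $\mu$-a.e. $x$;

(iii) for every line $L$, $L_x=L$ for $\mu$-a.e. $x\in L$.

For a disc $B$ define
$$W_r(B)=\int_B\mu\big(B(x,r)\setminus L_x\big)\,\mu(dx).$$

**Lemma 3.3** *For the set $O_c$, $\;EW_r(B)\le\pi p_*^{-1}\lambda^2|B|\,r^2$.*

**Proof.** On a line $\ell$ with direction $v$, put
$$N_\ell=\sum|e(x)\times v|^{-1}\delta_x,$$
the sum being over the points of $\Sigma\cap\ell$ with $e(x)\times v\neq0$. The coarea formula and stationarity give $EN_\ell(I)\le\lambda|I|$. The variable $N_\ell(I)$ is $\mathcal G_I$-measurable. By (3.1), the second moment measure of $N_\ell$ off the diagonal therefore has density at most $p_*^{-1}\lambda^2$.

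Let $d\ell$ be the invariant measure on lines, normalized by $\int|\ell\cap B|\,d\ell=\pi|B|$. On a product of two $C^1$ arcs, the map sending $(x,y)$ to the line through them has Jacobian
$$|e(x)\times v|\,|e(y)\times v|/|x-y|.$$
By the area formula, the $\mu\otimes\mu$-measure of
$$\{x\in B,\ |x-y|<r,\ y\notin L_x,\ x\notin L_y\}$$
equals
$$\int d\ell\iint_{x\in B,\ 0<|x-y|<r}|x-y|\,N_\ell(dx)N_\ell(dy).$$
Its mean is at most $p_*^{-1}\lambda^2\pi|B|r^2$. By (iii) and Fubini's theorem, the pairs with $x\in L_y$ and $y\notin L_x$ form a null set. The measure just computed is thus $W_r(B)$. ∎

**Lemma 3.4** *Suppose a set of locally finite perimeter satisfies $\liminf_{r\downarrow0}r^{-2}W_r(B)<\infty$ for every disc $B$. Then, up to zero length, $\Sigma$ is a locally finite union of segments.*

**Proof.** Let $Z=\{x\in\Sigma:\mu(L_x)=0\}$. By (ii) and Fatou's lemma,
$$2\mu(Z\cap B)\le\liminf r^{-1}W_r(B)=0.$$
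So $\mu$ is carried by the countably many lines of positive $\mu$-measure. Orient each such line $L$ by a unit vector $v$. Put $a_L=e\cdot v$ on $\Sigma\cap L$ and $a_L=0$ on the rest of $L$. By (iii), $a_L\in\{0,\pm1\}$ a.e.

Take a smooth radial $\psi\ge0$, supported in the unit disc, with $\int\psi(s,0)\,ds=1$. Put $\psi_r=r^{-1}\psi(\cdot/r)$ and, for $z\in L$,
$$a^r(z)=\int_L\psi_r(x-z)a_L(x)\,dx.$$
By (i), the derivative of $a^r$ along $L$ equals $\int_{\Sigma\setminus L}e\cdot\nabla\psi_r(x-z)\,\mu(dx)$. Therefore
$$|a^r(z)|\le Cr^{-1}\mu(L\cap B(z,r)),\qquad|(a^r)'(z)|\le Cr^{-2}\mu(B(z,r)\setminus L).$$
Let $B$ contain the $1$-neighborhood of a disc $B'$. Multiplying these bounds and integrating gives, for $r<1$,
$$\int_{L\cap B'}\big|(a^r|a^r|)'\big|\,dz\le Cr^{-2}\int_{L\cap B}\mu(B(x,2r)\setminus L)\,\mu(dx).$$
The right sides sum over $L$ to $Cr^{-2}W_{2r}(B)$. As $r\to0$, $a^r|a^r|\to a_L$ locally in $L^1$. Lower semicontinuity of the variation yields
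$$\sum_L\operatorname{Var}(a_L;L\cap B')<\infty.$$

The $a_L$ are integer valued. So on $B'$ each is a step function, and all but finitely many are constant. Only finitely many lines with a nonzero constant can meet the concentric disc of half the radius, because $\mu(B')<\infty$. The claim follows. ∎

**Proof of Theorem 3.1.** By Lemma 3.3 and Fatou's lemma, Lemma 3.4 applies a.s. to every $O_c$. The indicators of the $O_c$ then have zero gradient off a locally finite union of segments, so the image is polygonal. Finite mean perimeter gives $\|\rho\|<\infty$.

Consider a sector of color $c$ at a node in the open disc $B$, with angle different from $\pi$. Its two arms are not collinear, so they contribute at least $r^2/4$ to $W_r(B)$ for small $r$. Different sectors contribute disjoint sets of ordered pairs. By Fatou's lemma and Lemma 3.3, these sectors have finite intensity. Every arm at a node bounds such a sector of some color, so $\nu_1$ and $\nu$ are finite. ∎

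## 4 Edge and Node Intensities

Condition (A1) is immediate. Indeed, $\int\phi\,e\,d\mu$ is a rotation of $\int_{O_c}\nabla\phi\,dx$, whose mean is zero.

Given a unit vector $u$, call an arm *forward* or *backward* according as $e\cdot u>0$ or $e\cdot u<0$. Call $u$ *regular* if $\rho\{e\cdot u=0\}=0$. All but countably many directions are regular.

A *colored line* is a line with distinct colors assigned to its two sides. Parametrize it by one of its two arms $\alpha$ and its signed distance $d$ from the origin. The measure $\rho(d\alpha)\,dd$, with one arm taken from each reversed pair, defines a measure $\hat\rho$ on colored lines.

A fixed segment $I$ a.s. contains no node and crosses finitely many edges, all transversally. Its *section* consists of the successive colors $c_0,\dots,c_n$ along $I$ and the colored lines $\ell_1,\dots,\ell_n$ of the edges crossed.

**Lemma 4.1** *Let $(Z_k)_{k\le n}$ and $(Z_k')_{k\le n}$ be two random sequences. Suppose that in each, the conditional law of the $k$-th term given its predecessors depends only on a variable $X_k$, which is a function of the $(k-1)$-th term and also of the $k$-th. Suppose these functions are the same for both sequences. Then*
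$$\|\mathrm{Law}(Z)-\mathrm{Law}(Z')\|\le2\sum_k\|\mathrm{Law}(Z_k)-\mathrm{Law}(Z'_k)\|.$$

**Proof.** Let $m,m'$ be the laws of $X_k$, and $K,K'$ the conditional kernels. Adding the $k$-th term increases the distance by at most
$$\|m\otimes K-m\otimes K'\|\le\|m\otimes K-m'\otimes K'\|+\|m-m'\|.$$
Each term on the right is at most $\|\mathrm{Law}(Z_k)-\mathrm{Law}(Z'_k)\|$. ∎

**Lemma 4.2** *(a) The section on a segment $I$ with direction $u^\perp$ has the law*

$$p_{c_0}\prod_{k=1}^n\frac{\hat\rho(d\ell_k)}{p_{c_{k-1}}}\,\exp\Big(-\int_Iq_{\omega(y)}\,dy\Big),\qquad q_c=\frac1{2p_c}\int|e\cdot u|\,\rho_c(de),\tag{4.1}$$

*on the set of ordered sequences with matching colors.*

*(b) If a line parallel to a side cuts a rectangle in two, the images in the two parts are conditionally independent given the section on the cut.*

**Proof.** (a) Formula (4.1) describes a marked Markov chain. It leaves color $c$ at rate $(e\cdot u)^+\rho(d\alpha)/p_c$, where $\alpha$ has right color $c$. By (A1), its total rate is $q_c$ and $p$ is stationary.

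Consider an interval of length $h$ and its number $N$ of crossings. The true section and this chain have the same one-point law $p$, and the same mean measure $(e\cdot u)^+\rho(d\alpha)\,dy$ of marked crossings. Both satisfy $EN(N-1)=O(h^2)$, the former by (3.1). These facts determine the law on $\{N=1\}$, and then on $\{N=0\}$, up to $O(h^2)$ in variation. Divide $I$ into $n$ equal intervals. Lemmas 3.2 and 4.1 bound the distance between the two laws by $O(1/n)$.

(b) Apply Lemma 3.1 to thin strips around the cut. With probability tending to one, the strip contains only disjoint chords that cross the cut. The section then determines the image in the strip. ∎

Call a node $x$ *$r$-crowded* if the image in $B(x,r)$ differs from the cone of its star. Since $\nu$ is finite, the intensity of $r$-crowded nodes tends to zero with $r$. Hence, for fixed $M$,

$$E\#\{M\delta\text{-crowded nodes in }B(0,M\delta)\}=o(\delta^2).\tag{4.2}$$

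**Theorem 4.1** *The triple $(p,\rho,\nu)$ of $P$ is admissible.*

**Proof.** *(A2).* If it fails, then for some $u$ the nodes with three backward arms have positive intensity. By Fubini's theorem and stationarity, with positive probability a fixed line perpendicular to $u$ crosses three edges of one such node. But under (4.1) three crossing lines are a.s. not concurrent.

*(A4).* For bounded $f$ and $\phi\in C_c^1$, integration along the edges gives
$$\int_\Gamma\sum_\alpha f(\alpha)\,e\cdot\nabla\phi\,ds=\sum_{\text{nodes }x}\phi(x)\sum_{\alpha\in\tau_x}\big(f(\bar\alpha)-f(\alpha)\big).$$
The left side has mean zero, which proves (A4).

*(A3).* It suffices to consider a Borel set $A$ of corners of color $c$ whose arms both satisfy $e\cdot u\le-\theta$, for some $u$ and $0<\theta<1$. Use coordinates along $u,u^\perp$. Put
$$Q=(0,\delta)^2,\qquad I=\{0\}\times[-2\delta/\theta,2\delta/\theta].$$
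Let $F$ be the event that $I$ has exactly two crossings, their backward arms form a pair in $A$, and their lines meet in $Q$.

Two lines with such directions that meet in $Q$ both cross $I$. The change of variables from their signed distances to their meeting point has Jacobian $|e_\alpha\times e_\beta|$. So (4.1) gives
$$P(F)=(1+O(\delta))\,\delta^2p_c^{-1}\int_A(e_\alpha\times e_\beta)\,\rho(d\alpha)\rho(d\beta).$$

Let $H$ be the convex hull of $I\cup Q$, and suppose no node in $H$ is $(6\delta/\theta)$-crowded. If $F$ occurs, then $H$ contains a node, since otherwise the two edges would continue until they met. The image in $H$ is the cone of this node, which must be the meeting point. By (A2) the two arms are its only backward arms, so they form a corner in $A$. Conversely, if $Q$ contains a node with a corner in $A$, then (A2) shows that $F$ occurs, and that this corner is unique.

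By (4.2), $P(F)=\delta^2\nu_2(A)+o(\delta^2)$. Comparing the two expressions proves (A3). ∎

**Theorem 4.2** *Two window Markov segmentation fields $P,P'$ with the same triple coincide.*

**Proof.** Choose regular coordinate axes. Let $Q$ be a coordinate square of side $\delta$, and $\sigma$ the difference of the two laws in $Q$. We claim that $\|\sigma\|=o(\delta^2)$.

Let $\mathcal N$ be the set of images with a node in $Q$. An uncrowded node determines the image in $Q$. So by (4.2), both laws on $\mathcal N$ are within $o(\delta^2)$ in variation of the measure of cones induced by $dx\,\nu(d\tau)$. Thus $|\sigma|(\mathcal N)=o(\delta^2)$.

Every other image consists of disjoint chords. Let $\mathcal C_k$ be the set of those with $k$ chords. All chords of positive slope cross one diagonal of $Q$, and all chords of negative slope cross the other.

Suppose there are at least three chords, and fix $\theta>0$. If three slopes have the same sign, a diagonal is crossed three times, which has probability $O(\delta^3)$ by (4.1). Otherwise two chords $g_1,g_2$ cross one diagonal and a third, $g_3$, has the opposite sign. There are two cases.

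(i) The angle between the lines of $g_1$ and $g_3$ is less than $\theta$. Then $g_1$ is within $\theta$ of an axis. By (4.1) this has probability at most $C\delta^2\rho\{e\text{ within }\theta\text{ of an axis}\}$.

(ii) The angle is at least $\theta$. Then the two lines meet in a disc of radius $M(\theta)\delta$ containing $Q$, so this disc contains a node. If the node were not $2M(\theta)\delta$-crowded, the three chords would lie on three of its arms. As the node is outside $Q$, these arms would lie in an open half-plane, contradicting (A2). By (4.2) this case has probability $o(\delta^2)$.

Letting $\delta\to0$ and then $\theta\to0$ gives $|\sigma|(\bigcup_{k\ge3}\mathcal C_k)=o(\delta^2)$.

Next let $k\le2$. Two disjoint chords either meet a common side or cut off opposite corners, and in the latter case they cross a common diagonal. So $\mathcal C_k$ is covered by six sets $\mathcal C_{k,s}$, on which all chords meet a given side or diagonal $s$. An image in $\mathcal C_{k,s}$ is determined by its section on $s$, and any other image with this section has a node or more than $k$ chords. The two laws of the section agree by (4.1). Hence
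$$|\sigma|(\mathcal C_{k,s})\le|\sigma|\Big(\mathcal N\cup\bigcup_{j>k}\mathcal C_j\Big).$$
Taking $k=2,1,0$ in turn proves the claim.

Finally, divide a fixed coordinate square into $n$ columns, and each column into $n$ squares. By Lemmas 4.2(b) and 4.1, each used twice, the two laws in the large square are at distance at most $4n^2o(n^{-2})$. They therefore coincide. ∎

## 5 Dynamics of the Particle System

Fix an arbitrary admissible triple. By (A2), every arm of a star belongs to a corner. By (A3) and (A4), it follows that $\nu_1=\kappa\rho$ with $\kappa$ bounded and $\kappa(\alpha)=\kappa(\bar\alpha)$.

Let $D$ be a bounded open convex polygon and $u$ a regular direction. Regard $x\cdot u$ as time and put $w=u^\perp$. A particle moves forward along a colored line. At a node, the particles on the backward arms are replaced by particles on the forward arms. The *sweep* of $D$ is defined by the following rules.

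(i) If $D$ begins with a side perpendicular to $u$, the section on this side has law (4.1). Otherwise the first vertex of $D$ receives a color with law $p$.

(ii) A particle dies on reaching $\partial D$.

(iii) Along the rest of $\partial D$, particles enter with intensity $\hat\rho(d\ell)/p_c$. Here $c$ is the current color at the point of entry, and $\ell$ must have color $c$ on the side of the boundary already swept.

(iv) In a region of color $c$, nodes appear with intensity $p_c^{-1}dx\,\nu(d\tau)$, where $\tau$ has no backward arm and has color $c$ behind it.

(v) On the stars with exactly one backward arm $\bar\alpha$, write $\nu(d\tau)=\rho(d\alpha)\nu^1(\alpha,d\tau)$. A particle with forward arm $\alpha$ creates a node at rate $\nu^1(\alpha,d\tau)$ per unit length.

(vi) Two colliding particles create a node. Its star has the conditional law under $\nu$ given that its backward arms are theirs.

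Consider the measure $dx\,\nu(d\tau)$, $x\in D$, on the stars with $k\in\{0,1,2\}$ backward arms. Its marginal on the colored lines of these arms satisfies

$$\text{marginal}\le C\hat\rho^{\otimes k},\tag{5.1}$$

and the same is true for forward arms. For $k=1$ this follows from the boundedness of $\kappa$. For $k=2$, (A3) says that the marginal is exactly $p_c^{-1}\hat\rho\otimes\hat\rho$ on the pairs that meet in $D$ and enclose color $c$.

Write this measure as $\hat\rho^{\otimes k}$ times a kernel $K$. Then the kernels of (iv), (v) and (vi) are respectively $p_c^{-1}K$, $K$ and $p_cK$.

By (5.1) and induction, the joint law of the lines of the living particles after each event is absolutely continuous with respect to a power of $\hat\rho$. Thus versions of the kernels are immaterial. Also, a.s. there are no triple collisions, simultaneous events or edges through vertices of $D$.

Let $P_D^u$ be the law of the resulting image on the event that only finitely many events occur. It is carried by *$u$-generic* images. In these, the nodes and the endpoints on $\partial D$ have distinct times, except for endpoints on a common side perpendicular to $u$.

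To describe the weight of an image, let $z_c(f)$ be the integral of $e\,\rho_c(de)/p_c$ over the counterclockwise arc from $(1,0)$ to $f$. By (A1), the integral over any counterclockwise arc from $f$ to $f'$ is $z_c(f')-z_c(f)$, with arcs taken half-open. Put
$$h_c(e)=e\times z_c(-e),\qquad b_c=\frac1{2\pi p_c}\int\sum_{\text{sectors of color }c}(\text{angle}-\pi)^+\,d\nu.$$
Let $\chi_c$ be the number of components minus the number of holes of $O_c\cap D$. Let $n_c$ be the number of maximal arcs of color $c$ on $\partial D$, taken as zero if $\partial D$ is monochrome. Let $g$ be the counterclockwise unit tangent of $\partial D$. Define

$$\begin{aligned}F_D(\omega)={}&\sum_c\big[b_c|O_c\cap D|-(\chi_c-n_c)\log p_c\big]\\&+\int_{\Gamma\cap D}\big[\kappa(\alpha)-h_i(e)-h_j(-e)\big]ds+\int_{\partial D}h_\omega(-g)\,ds,\end{aligned}\tag{5.2}$$

where $\alpha=(e,i,j)$ is either arm of the edge. This potential does not involve $u$.

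**Lemma 5.1** *For almost every image produced by the sweep, multiply all the factors $p_c^{\pm1}$ from (i), (iii), (iv), (vi) by $e^{-R}$, where $R$ is the integrated total rate of (i), (iii), (iv), (v). The result is $e^{-F_D(\omega)}$.*

**Proof.** We treat the four contributions in turn.

*Bulk rate.* Traverse the boundary of a sector of color $c$ with $c$ on the left, arriving in direction $f$ and leaving in direction $f'$. By (A4), $f$ and $f'$ have the same distribution under $\nu$, summed over all such sectors. For straight sectors $f=f'$. For sectors of angle less than $\pi$ the joint measure is $p_c^{-1}(f\times f')^+\rho_c(df)\rho_c(df')$, whose marginals agree by (A1). So the marginals also agree for the reflex sectors.

A reflex sector has both arms forward exactly when the clockwise arc from $f$ to $f'$ contains $w$. For another regular direction $w'$, let $A$ be the counterclockwise arc from $w$ to $w'$. Then
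$$1\{w\in\text{arc}\}-1\{w'\in\text{arc}\}=1_A(f)-1_A(f'),$$
which has integral zero. The total rate of (iv) in color $c$ is thus independent of $u$. Averaging over $u$ shows that it equals $b_c$.

*Edge rate.* For a forward arm $\alpha=(e,i,j)$, the rate of (v) is $\kappa(\alpha)$ minus the density of the stars in which $\bar\alpha$ has a backward companion. By (A3) that density is
$$\frac1{p_i}\int_{f\cdot u<0}(e\times f)^+\rho_i(df)+\frac1{p_j}\int_{f\cdot u>0}(e\times f)^+\rho_j(df).$$
The arcs of integration run from $w$ to $-e$ and from $e$ to $w$. The rate is therefore
$$\kappa(\alpha)-h_i(e)-h_j(-e)+e\times z_i(w)-e\times z_j(w).$$

*Boundary rate.* Where $g\cdot u>0$, the entry rate in color $c$ is $g\times(z_c(w)-z_c(g))$. Where $g\cdot u<0$, and on an initial side, it is $(z_c(g)-z_c(w))\times g$. Both expressions equal
$$h_c(-g)+g\times z_c(w).$$
This vanishes on a final side, where $g=w$. The terms containing $z_c(w)$ in the edge and boundary rates cancel, because the tangent integrates to zero around the boundary of $O_c\cap D$.

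*Powers of $p_c$.* Tilting $u$ slightly towards $w$ changes no factor, so assume that $D$ has a first and a last vertex. Let First and Last indicate that these have color $c$. Let Entry and Exit count the particles that enter and die on $\partial D$ where the preceding boundary color is $c$. Let Birth count events (iv) in color $c$, and Coll the collisions enclosing color $c$. The exponent of $p_c$ is
$$\text{First}-\text{Entry}-\text{Birth}+\text{Coll}.$$
Sweep $O_c\cap D$ backwards. A component is created at each collision, exit or last vertex just counted, and two pieces are joined at each birth. Nothing else changes the homotopy type of the swept part. Thus
$$\chi_c=\text{Coll}+\text{Exit}+\text{Last}-\text{Birth}.$$
Counting ends of boundary arcs gives $n_c=\text{Entry}+\text{Exit}+\text{Last}-\text{First}$. The exponent is therefore $\chi_c-n_c$. ∎

**Lemma 5.2** *For regular $u,u'$, the measures $P^u_D$ and $P_D^{u'}$ agree on the images that are generic for both directions.*

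**Proof.** For monochrome images this is Lemma 5.1. Divide the others into countably many types. A type $G$ records:

- the graph of the image, whose vertices are the nodes and boundary endpoints, numbered in order of $u$-time;
- which vertices lie on $\partial D$, and the order of the vertices in $u'$-time;
- at each node, the counterclockwise list of its edges, starting from $w$.

Ties along a side are broken in the direction $u^\perp$ or $u'^\perp$ respectively. An image of type $G$ is determined by the colored lines of its edges. Let $Y_G$ be the set of tuples of lines so obtained.

For a node $v$, restrict $dx\,\nu(d\tau)$ to the stars whose listed arms point forward or backward as $G$ prescribes, for both directions. Let $M_v$ be the resulting measure on the lines of these arms. For a boundary vertex put $M_v=\hat\rho$. By (5.1), both time orders are permitted in the sense of the Appendix.

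The law of the sweep on type $G$ is the product of the kernels of its successive events and the probability that no further event occurs, restricted to $Y_G$. By Lemma 5.1 it equals

$$1_{Y_G}\,e^{-F_D}\,\Lambda_G,\tag{5.3}$$

where $\Lambda_G$ is obtained by integrating the kernels of the $M_v$ in the order of $u$-time. The same holds for $u'$. By Lemma A.1, the two orders give the same $\Lambda_G$. ∎

**Lemma 5.3** *$P_D^u$ is a probability measure, and it does not depend on the regular direction $u$.*

**Proof.** Put $D_t=D\cap\{x\cdot u<t\}$. The sweep of $D$ stopped at time $t$ is the sweep of $D_t$. Genericity for $u$ and for $-u$ are the same, so Lemma 5.2 gives $P_{D_t}^u=P_{D_t}^{-u}$.

The sweep in direction $-u$ starts from the law (4.1), which is unchanged by reversing the segment. Hence, on the event that there is no explosion by time $t$, the law of the section at time $t$ is dominated by (4.1). The mean rate of events (v) per unit time is consequently at most $\|\kappa\|_\infty\|\rho\|\operatorname{diam}D$. Events (iii) and (iv) have bounded integrated rates. So only finitely many of these events occur before explosion, a.s.

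Every remaining event either reduces the number of particles or is an X-collision, which creates no new line. Thus finitely many lines are used. As two lines meet at most once, there is no explosion.

Now let $u,u'$ be regular. A given image is non-generic for only finitely many directions. So there is a regular $u''$ for which both $P_D^u$ and $P_D^{u'}$ are carried by $u''$-generic images. By Lemma 5.2 both are dominated by $P_D^{u''}$. All three have mass one, so they are equal. ∎

Write $P_D$ for this law. Stopping a sweep shows that the laws $P_D$ are consistent under cuts by half-planes with regular normals. They are therefore consistent on the polygons whose sides have regular normals. They also commute with translations. Hence they define a polygonal segmentation field, denoted by $P_{p,\rho,\nu}$.

**Theorem 5.1** *$P_{p,\rho,\nu}$ is consistently Markov, and its triple is $(p,\rho,\nu)$.*

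**Proof.** Cut one of these polygons by a line with regular normal $u$. The sweep in direction $u$ is a Markov process. So the images in the two parts are conditionally independent given the section on the cut.

Let $T=S\cup V$ be bounded and convex, with $S,V$ open. Take such a polygon $D$ with $\bar D\subset T$. Choose $\eta$ so that every subset of $\bar D$ of diameter less than $\eta$ lies in $S$ or in $V$.

We can reduce $D$ to a polygon of diameter less than $\eta$ by finitely many cuts with regular normals, each removing a cap of diameter less than $\eta$. To see this, fix $o\in D$ and suppose the current polygon lies in $B(o,r)$, with $\eta/2\le r\le r_0$. Finitely many cuts tangent to the circle of radius $r-2\epsilon$ bring it inside $B(o,r-\epsilon)$. The caps have diameter at most $4\sqrt{r_0\epsilon}$. Fix $\epsilon$ small and iterate.

Restore the caps one at a time. We show by induction that the traces of $S,V$ on the current polygon have the required conditional independence. This is trivial for the first polygon, which lies in $S$ or $V$.

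Suppose it holds for $D'$, and that the closure of the next cap $C$ lies in $S$, say. Put
$$\mathcal S=\mathcal B_{S\cap D'},\qquad\mathcal V=\mathcal B_{V\cap D'},\qquad\mathcal I=\mathcal B_{S\cap V\cap D'}.$$
The section on the cut is $\mathcal S$-measurable, so $\mathcal B_C$ is independent of $\mathcal V$ given $\mathcal S$. With the induction hypothesis, this makes $\mathcal S\vee\mathcal B_C$ independent of $\mathcal V$ given $\mathcal I$. Since $\mathcal B_{V\cap C}\subset\mathcal B_C$, it follows that $\mathcal S\vee\mathcal B_C$ is independent of $\mathcal V\vee\mathcal B_{V\cap C}$ given $\mathcal I\vee\mathcal B_{V\cap C}$. This is the assertion for the enlarged polygon. Letting $D\uparrow T$ and using martingale convergence proves the Markov property in $T$.

By (i), sections with regular normals have law (4.1). This identifies $p$ and $\rho$. Taking means of the rates in (iv) and (v) identifies the node intensity with $\nu$ on the stars having at most one backward arm. Theorem 4.1 applies to the constructed field, so its pairs of colliding arms have the intensity (A3). Rule (vi) then identifies the node intensity on the remaining stars. ∎

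## 6 The Classification

**Proof of Theorem 2.1.** Clearly (b) implies (a), and (c) implies (b) by Theorem 5.1. Suppose (a) holds. By Theorems 3.1 and 4.1, $P$ is polygonal and has an admissible triple. By Theorem 5.1, $P_{p,\rho,\nu}$ is window Markov and has the same triple. Theorem 4.2 gives $P=P_{p,\rho,\nu}$. ∎

In particular, such a field is invariant under a rotation, a reflection or a permutation of colors exactly when its triple is. For two colors this yields a complete list of the isotropic fields.

**Theorem 6.1** *Let $J=\{0,1\}$. The nonconstant, rotation invariant, consistently Markov segmentation fields are parametrized by two numbers $q_0,q_1>0$ and a measurable function $m:(0,\pi)\to[0,\min(q_0,q_1)]$, taken modulo null sets. Here $q_c$ is the rate at which a line leaves color $c$. When two particles enclose color $0$ at angle $\varphi$, they cross with probability $m(\varphi)/q_0$. When they enclose color $1$, they cross with probability $m(\pi-\varphi)/q_1$. Otherwise both die.*

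**Proof.** Nodes of types T and Y need three colors. Rotation and reversal invariance give $\rho_0=\rho_1=r\,d\theta$ with $r>0$. Then $q_c=2r/p_c$, so $q_0,q_1$ determine $p$ and $r$.

By (A3), corners of color $c$, with first arm in direction $\theta$ and angle $\varphi$, have intensity $\frac r2q_c\sin\varphi\,d\theta\,d\varphi$. Write the part of the color $0$ intensity due to X-nodes as $\frac r2m(\varphi)\sin\varphi\,d\theta\,d\varphi$. Adjacent corners of an X-node are supplementary. So the corresponding part for color $1$ has $m(\pi-\varphi)$ in place of $m(\varphi)$. All other corners belong to V-nodes. Thus $m$ determines $\nu$, and $\nu\ge0$ is equivalent to the stated bounds.

Conversely, any such choice satisfies (A1)–(A3). It also satisfies (A4), because $\nu_1$ is rotation invariant and each star has equally many arms of each left color. ∎

**Examples**

1) The choice $m\equiv q_0=q_1$ gives the alternating coloring of a Poisson line tessellation.

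2) The choice $m\equiv0$, $q_0=q_1$ gives Arak's field. For $q_0=q_1=2$ one finds $b_c=\pi$, $\kappa=4$ and $h_0(e)+h_1(-e)=2$. So (5.2) recovers its familiar potential, twice the total length.

**Corollary 6.1** *Up to scale, Arak's field is the only nonconstant two-color segmentation field that is window Markov, invariant under rotations and the exchange of colors, and has no X-nodes.*

## Appendix

We prove here the fact used in Lemma 5.2. It replaces the computation with densities that is available when $\nu$ is not singular.

Let $\hat\rho$ be a finite measure on a standard Borel space $\mathcal L$. Let $G$ be a finite graph without loops, with edge set $\mathcal E$. Each vertex $v$ carries a finite measure $M_v$ on $\mathcal L^{\mathcal E(v)}$, where $\mathcal E(v)$ is its set of edges.

An ordering of the vertices splits $\mathcal E(v)$ into the edges $\mathcal E^-(v)$ to earlier vertices and the edges $\mathcal E^+(v)$ to later ones. Call the ordering *permitted* if, for every $v$, the marginals of $M_v$ on these two sets are bounded by constant multiples of the corresponding powers of $\hat\rho$. In that case write
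$$M_v(dx,dy)=\hat\rho^{\otimes\mathcal E^-(v)}(dx)\,K_v(x,dy).$$
Integrating the kernels $K_v$ in the given order defines a measure $\Lambda_G$ on $\mathcal L^{\mathcal E}$.

**Lemma A.1** *$\Lambda_G$ depends neither on the versions of the kernels nor on the permitted ordering.*

**Proof.** By the Cauchy–Schwarz inequality, the formula
$$\langle T_vf,f'\rangle=\int f(x)f'(y)\,M_v(dx,dy)$$
defines a bounded operator from $L^2(\hat\rho^{\otimes\mathcal E^-(v)})$ to $L^2(\hat\rho^{\otimes\mathcal E^+(v)})$.

At each stage, consider the variables on the edges that join the vertices already treated to the others. By induction they have a joint density in $L^2$, and treating $v$ applies $T_v\otimes I$ to this density. So versions are immaterial. Moreover, for bounded functions $\phi_\varepsilon$, $\varepsilon\in\mathcal E$, the integral $\int\prod_\varepsilon\phi_\varepsilon\,d\Lambda_G$ is the composition of these operators with multiplication by $\phi_\varepsilon$ inserted on each edge.

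Take increasing finite partitions generating the Borel sets of $\mathcal L$, and let $\Pi_n$ be the associated orthogonal projections. Suppose each $\phi_\varepsilon$ is measurable for one of the partitions. Insert $\Pi_n$ on every edge. Since $\Pi_n\to I$ strongly, the modified composition converges to the original one. For large $n$ it equals
$$\sum_{(C_\varepsilon)}\ \prod_{\varepsilon}\frac{\phi_\varepsilon(C_\varepsilon)}{\hat\rho(C_\varepsilon)}\ \prod_vM_v\Big(\prod_{\varepsilon\in\mathcal E(v)}C_\varepsilon\Big),$$
where each $C_\varepsilon$ runs over the cells of positive measure. This expression does not involve the ordering. Since such products $\prod_\varepsilon\phi_\varepsilon$ determine $\Lambda_G$, the claim follows. ∎

## References

[1] T. Arak, On Markovian random fields with finite number of values, *4th USSR–Japan Symposium on Probability Theory and Mathematical Statistics, Abstracts*, Tbilisi, 1982.

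[2] T. Arak and D. Surgailis, Markov fields with polygonal realizations, *Probab. Theory Related Fields* 80 (1989), 543–579.

[3] T. Arak and D. Surgailis, Consistent polygonal fields, *Probab. Theory Related Fields* 89 (1991), 319–346.

[4] T. Arak, P. Clifford and D. Surgailis, Point-based polygonal models for random graphs, *Adv. Appl. Probab.* 25 (1993), 348–372.

[5] V. S. Borkar and S. K. Mitter, Stochastic processes that generate polygonal and related random fields, *IEEE Trans. Inform. Theory* 42 (1996), 606–617.

[6] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[7] R. V. Ambartzumian, *Factorization Calculus and Geometric Probability*, Cambridge University Press, 1990.

[8] B. Galerne, Computation of the perimeter of measurable sets via their covariogram. Applications to random sets, *Image Anal. Stereol.* 30 (2011), 39–51.

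[9] T. Schreiber, Random dynamics and thermodynamic limits for polygonal Markov fields in the plane, *Adv. Appl. Probab.* 37 (2005), 884–907.

[10] T. Schreiber, Non-homogeneous polygonal Markov fields in the plane: graphical representations and geometry of higher order correlations, arXiv:0802.2115 (2008).

[11] P. Switzer, A random set process in the plane with a Markovian property, *Ann. Math. Statist.* 36 (1965), 1859–1863.
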